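\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Noisy Hessian/Jacobian-Free Nonconvex-PL Bilevel Optimization:\\ Optimistic KKT Points in Polynomial Time at Bracket Depth Two,\\ and a Divergent Example at Depth Three}
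\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many bilevel methods update the lower-level variable only by warm-started gradient descent on the lower-level loss. If this loss satisfies the Polyak-{\L}ojasiewicz (PL) condition and has a manifold of minimizers, the known guarantees for these methods do not control the slope of the upper-level objective along that manifold. They therefore do not give KKT points of the optimistic problem. We study a single-loop Hessian/Jacobian-free method of this kind, with momentum and isotropic Gaussian noise in the upper-level update. Under global bounds on derivatives, we find a threshold in the \emph{bracket depth}, the length of the Lie brackets of upper-level moves that are needed to span the solution manifold. At depth two, with spanning constant $\nu$, the method reaches expected squared KKT residual $\epsilon$ with $O(d^9\nu^{-14}\epsilon^{-7})$ gradients. Here $d$ is the upper-level dimension, and the lower-level dimension does not enter. At depth three, we construct a problem whose KKT points are all globally optimal, but on which the expected objective grows linearly in time, for every small noise level and every sufficiently small upper-level step size.
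\end{abstract}

\section{Introduction}
Hyper-parameter learning, dataset distillation and meta learning all tune a variable $x$ that governs the training of a model $y$. We consider the optimistic formulation
\begin{align}
&\min_{x\in\R^d,\ y\in y^*(x)} f(x,y) &&\text{(Upper-Level)}\label{eq:problem}\\
&\text{s.t. } y^*(x)=\arg\min_{y\in\R^p} g(x,y), &&\text{(Lower-Level)}\nonumber
\end{align}
where both levels may be nonconvex and $g(x,\cdot)$ satisfies the PL condition. The constraint is equivalent to $\nabla_yg=0$. Its KKT residual, with multiplier $v\in\R^p$, is
\[
\cR(x,y,v)=\|\nabla_xf-\nabla^2_{xy}g\,v\|^2+\|\nabla_yf-\nabla^2_{yy}g\,v\|^2+\|\nabla_yg\|^2 .
\]

Huang \cite{huang} proposed the single-loop Hessian/Jacobian-free method HJFBiO for Problem~\eqref{eq:problem}. Like many practical methods, it is a \emph{warm-start} method: $y$ follows gradient descent on $g$, and its update never uses $f$. The analysis in \cite{huang} needs a nonsingular lower-level Hessian at minimizers. This excludes over-parameterized models, which are the main reason to assume the PL condition.

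When $y^*(x)$ is a manifold, warm-start methods are known to find weaker equilibria \cite{arbel,galet}. At such a point the pseudo-inverse hyper-gradient vanishes, but $\nabla_yf$ can have a large component along $y^*(x)$. Methods aimed at the optimistic solution use $f$ when they compute $y$ \cite{bda,shen,kwon,chen,masiha}. Warm-start and optimistic solutions have accordingly been treated as different concepts \cite{arbel,vicol}. Yet Vicol et al.\ \cite{vicol} observed that a warm-started model can absorb much information about $f$ through the trajectory of $x$ alone. This suggests the following question.
\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{When does a single-loop hyper-gradient method efficiently find optimistic KKT points, although its lower-level update never uses the upper-level objective?}}}
\end{center}

\begin{table}[t]
\centering\small
\caption{Guarantees for Problem~\eqref{eq:problem}, as stated in the cited papers under their own assumptions. The accuracy $\epsilon$ bounds a squared norm. \textbf{W.S.}: $y$ is updated with $\nabla_yg$ only. \textbf{H.J.F.}: Hessian/Jacobian-free. The targets differ, so the rates are not directly comparable.}
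\label{tab:1}
\begin{tabular}{llcclc}
\toprule
Algorithm & Non-unique minimizers & W.S. & H.J.F. & Target & Complexity\\
\midrule
V-PBGD \cite{shen} & yes & & $\surd$ & penalized problem & $\tilde O(\epsilon^{-1.5})$\\
F$^2$BA \cite{chen} & if the penalty is PL & & $\surd$ & hyper-gradient & $\tilde O(\epsilon^{-1})$\\
HJFBiO \cite{huang} & isolated only & $\surd$ & $\surd$ & hyper-gradient & $O(\epsilon^{-1})$\\
BGS \cite{arbel} & yes & $\surd$ & & equilibrium & asymptotic\\
GALET \cite{galet} & yes & $\surd$ & & equilibrium & $\tilde O(\epsilon^{-1})$\\
Algorithm~\ref{alg:1} & at depth two & $\surd$ & $\surd$ & optimistic KKT & $O(d^9\nu^{-14}\epsilon^{-7})$\\
\bottomrule
\end{tabular}
\end{table}

We study this question for hyper-gradient descent with momentum and isotropic noise. The intuition is as follows. If $x$ goes slowly around a small loop, $y$ need not return to its starting point. It moves along $y^*(x)$ in the direction of a Lie bracket. Noise makes $x$ trace loops of both orientations, and the hyper-gradient favors the orientation that lowers $f$. We say that the problem has \emph{depth two} if these brackets uniformly span the solution manifold, and \emph{depth three} if they do so together with brackets of length three.

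All results assume the PL condition, a lower bound on the optimal value, and global bounds on the derivatives of $f$ of orders one to three and of $g$ of orders two to four. The contributions are these.
\begin{itemize}
\item[(i)] At depth two, a single-loop method with six gradients per iteration reaches $\E\cR\le\epsilon$ in $O(d^9\nu^{-14}\epsilon^{-7})$ iterations (Theorem~\ref{th:main} and Table~\ref{tab:1}). The bound does not depend on $p$. It needs no compactness, and no convexity or nondegeneracy of $f$.
\item[(ii)] Depth two cannot be replaced by depth three. On an explicit problem with $d=3$, the same method has $\E f\to\infty$, and its average KKT residual stays above a fixed constant. This holds for every small noise level $\sigma$ and every step size $\gamma\le\sigma^6$ (Theorem~\ref{th:neg}), a regime in which the depth-two guarantee also applies.
\item[(iii)] If $y^*(x)$ has dimension $k$, $\nabla^2_{xy}g$ has rank $d$, and $d\ge2\sqrt k+3$, then depth two holds on any given compact set after a generic small change of lower-level coordinates (Proposition~\ref{pr:generic}).
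\end{itemize}

\subsection*{Notations}
We write $z=(x,y)$, $H=\nabla^2_{yy}g$, $B=(\nabla^2_{xy}g)^\top\in\R^{p\times d}$, and $\cM=\{z:y\in y^*(x)\}$. On $\cM$, $P$ is the orthogonal projector onto $\ker H$, and $H^+$ is the pseudo-inverse. We identify $q\in\R^p$ with $(0,q)\in\R^{d+p}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\Ent$ differential entropy. The positive constants $c,C$, and those in $O(\cdot)$ in the proofs, depend only on the parameters $\mu,L$ below. They may change from line to line.

\section{Preliminaries}
\subsection{Assumptions}
\begin{assumption}\label{as:pl}
For every $x$, the function $g(x,\cdot)$ attains its minimum $g^*(x)$, and $\|\nabla_yg(x,y)\|^2\ge2\mu(g(x,y)-g^*(x))$ for all $y$.
\end{assumption}
\begin{assumption}\label{as:smooth}
We have $f\in C^3$ and $g\in C^4$. The derivatives of $f$ of orders $1,2,3$ and of $g$ of orders $2,3,4$ have operator norm at most $L$ everywhere, where $L\ge\mu>0$.
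\end{assumption}
\begin{assumption}\label{as:low}
$f_*=\inf_{\cM}f>-\infty$.
\end{assumption}
These assumptions ask for more smoothness than \cite{huang}, and we do not include a nonsmooth regularizer. They allow $H$ to be singular on $\cM$, and they impose no spectral gap away from $\cM$.

\subsection{Useful Lemmas}
On $\cM$, define
\[
J=-H^+B,\qquad X=\begin{pmatrix}I_d\\ J\end{pmatrix},\qquad h=X^\top\nabla f=\nabla_xf-B^\top H^+\nabla_yf .
\]
The vector $h$ is the hyper-gradient of \cite{arbel,galet}. The next lemma collects essentially known facts \cite{arbel,chen,rebjock} in the form we need.

\begin{lemma}\label{lem:geo}
Let Assumptions~\ref{as:pl} and~\ref{as:smooth} hold.
\begin{itemize}
\item[(a)] On $\cM$, the spectrum of $H$ lies in $\{0\}\cup[\mu,L]$, and $PB=0$.
\item[(b)] The maps $P,H^+,J,X,h$ have $C^2$ extensions to $\R^{d+p}$ whose derivatives of orders $0,1,2$ are bounded by $C$.
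\item[(c)] If $\bar y$ is a point of $y^*(x)$ nearest to $y$, then $P(x,\bar y)(y-\bar y)=0$.
\item[(d)] $\cM$ is a $C^3$ manifold with tangent space $\operatorname{range}X\oplus\ker H$.
\end{itemize}
\end{lemma}

A point of $\cM$ has $\cR=0$ for some $v$ exactly when $h=0$ and $P\nabla_yf=0$. By (d), every local solution of \eqref{eq:problem} has this property. The equilibria of \cite{arbel,galet} require only $h=0$.

The columns $X_1,\dots,X_d$ of $X$ are vector fields tangent to $\cM$. Among tangent vectors with the same $x$-component, $X_i$ has the shortest $y$-component. The Lie brackets of these fields are tangent to $\cM$ and have no $x$-component, so they lie in $\ker H$.

\begin{definition}\label{def:depth}
The problem has \emph{depth two} with constant $\nu\in(0,1]$ if
\[
\sum_{i,j}\ip{q}{[X_i,X_j](z)}^2\ge\nu^2\|q\|^2\qquad\text{for all }z\in\cM,\ q\in\ker H(z).
\]
It has \emph{depth three} if this holds after adding $\sum_{i,j,l}\ip{q}{[X_i,[X_j,X_l]](z)}^2$ to the left side.
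\end{definition}

Let $A=(Dh)X$ and $W=(A-A^\top)/2$. Thus $A_{ij}=X_jX_if$, and $W$ is the curl of the hyper-gradient. On $\cM$ we have $2W_{ij}=\ip{P\nabla_yf}{[X_j,X_i]}$. At depth two this gives
\begin{equation}\label{eq:curl}
\nu^2\|P\nabla_yf\|^2\le4\|W\|_F^2 .
\end{equation}

\begin{example}\label{ex:helix}
Write $y=(y^0,y^1)$. Let $\Lambda$ be a matrix, and let $\Phi(x,y^1)$ be smooth with $\|\Phi\|\le3$ and bounded derivatives of all orders. Take a smooth compactly supported $\chi$ with $0\le\chi\le1$, $\|\nabla\chi\|\le1/6$, and $\chi=1$ on the ball of radius $4$. Set
\begin{equation}\label{eq:graph}
g(x,y)=\tfrac12\|r-\chi(r)\Phi(x,y^1)\|^2,\qquad r=y^0-\Lambda x .
\end{equation}
The Jacobian of $r\mapsto r-\chi(r)\Phi$ is within $1/2$ of the identity, so Assumption~\ref{as:pl} holds with $\mu=1/4$. All derivatives of $g$ of order at least two are bounded, and $\cM=\{y^0=\Lambda x+\Phi\}$.

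For instance, take $d=2$, $\Lambda=I$, $y^1=\theta$ and $\Phi=e(\theta)=(\cos\theta,\sin\theta)$. Put $e^\perp=(-\sin\theta,\cos\theta)$. Each $y^*(x)$ is a helix. In the coordinates $(x,\theta)$ on $\cM$, we have $X_j=\partial_{x_j}-\frac12e_j^\perp\partial_\theta$ and $[X_1,X_2]=\frac14\partial_\theta$. So the problem has depth two. For $f=\sqrt{1+\|x\|^2}+\sqrt{1+\theta^2}$,
\[
h=\frac{x}{\sqrt{1+\|x\|^2}}-\frac{\theta\,e^\perp}{2\sqrt{1+\theta^2}} .
\]
For every $\theta$, some $x$ gives $h=0$. Noiseless hyper-gradient descent therefore has fixed points with arbitrarily large objective values. The only KKT point is the global solution $x=0$, $\theta=0$.
\end{example}

If $\dim\ker H=k$, depth two requires $d(d-1)/2\ge k$. A count of the same order is generically sufficient.

\begin{proposition}\label{pr:generic}
Let Assumptions~\ref{as:pl}--\ref{as:low} hold. Let $K\subset\cM$ be compact, with $\dim\ker H=k$ and $\operatorname{rank}B\ge\ell$ on $K$, where $\ell(\ell-1)/2\ge d+2k$. Let $\chi\in C_c^\infty(\R^{d+p})$ equal $1$ near $K$. For a polynomial map $\pi:\R^p\to\R^p$ of degree at most two, rewrite $f$ and $g$ in the variable $y'=y+\chi(x,y)\pi(y)$. For almost every sufficiently small $\pi$, the new problem satisfies the assumptions with constants $\mu/2,2L$, and the depth-two inequality holds on the image of $K$ for some $\nu>0$.
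\end{proposition}

\section{Noisy Hessian/Jacobian-Free Bilevel Optimization Method}
As in \cite{huang,yang}, we replace second derivatives by finite differences:
\[
\widetilde H_t(v)=\frac{\nabla_yg(x_t,y_t+\delta v)-\nabla_yg(x_t,y_t-\delta v)}{2\delta},\qquad
\widetilde J_t(v)=\frac{\nabla_xg(x_t,y_t+\delta v)-\nabla_xg(x_t,y_t-\delta v)}{2\delta}.
\]
Let $\Pi$ be the projection onto the ball of radius $r_v=2L/\mu$.

\begin{algorithm}[h]
\caption{Noisy Hessian/Jacobian-free bilevel optimization}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T$, step size $\gamma$, noise level $\sigma$, radius $\delta$, and $x_0,y_0,v_0$ with $\|v_0\|\le r_v$. Set $\beta=e^{-\gamma}$.
\STATE With $x$ frozen, repeat lines 4--5 for $\lceil C\log((2+\|\nabla_yg(x_0,y_0)\|)/\delta)\rceil$ steps, and call the result $y_0,v_0$ again. Draw $m_0\sim N(0,\sigma^2I_d)$.
\FOR{$t=0,\dots,T-1$}
\STATE $y_{t+1}=y_t-L^{-1}\nabla_yg(x_t,y_t)$.
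\STATE $v_{t+1}=\Pi\big(v_t-L^{-2}\widetilde H_t(\widetilde H_t(v_t)-\nabla_yf(x_t,y_t))\big)$.
\STATE $w_t=\nabla_xf(x_t,y_t)-\widetilde J_t(v_t)$.
\STATE $m_{t+1}=\beta m_t-(1-\beta)w_t+\sigma\sqrt{1-\beta^2}\,\zeta_t$, with independent $\zeta_t\sim N(0,I_d)$.
\STATE $x_{t+1}=x_t+\gamma m_{t+1}$.
\ENDFOR
\STATE \textbf{Output:} $(x_t,y_t,v_t)$ for $t$ uniform in $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

The ingredients of Algorithm~\ref{alg:1} are standard. Line 4 is the lower-level update of HJFBiO. Line 5 uses the normal equations, as in \cite{galet}, because $Hv=\nabla_yf$ may have no solution. Line 7 is moving-average momentum \cite{masoba} with added Gaussian noise. An iteration needs six gradients and $O(d+p)$ further operations. The method never computes a bracket.

\section{Convergence Analysis}
Let $\bar y_t$ be a point of $y^*(x_t)$ nearest to $y_t$, chosen measurably. Put $z_t=(x_t,\bar y_t)$, and write $h_t,A_t,W_t$ for the values of $h,A,W$ at $z_t$. Write $\cR_t=\cR(x_t,y_t,v_t)$. The symbol $\Eb$ denotes expectation combined with the average over $t\in\{0,\dots,T-1\}$.

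\subsection{Convergence at Depth Two}
The first lemma shows that the iterates follow the fields $X_i$ up to a second-order error.

\begin{lemma}\label{lem:track}
Under Assumptions~\ref{as:pl} and~\ref{as:smooth}, there are random variables $\rho_t\ge\delta+\gamma\|m_{t+1}\|$ such that
\begin{gather}
\rho_t\le C\delta+C\gamma\sum_{j=0}^t(1-c)^{t-j}\|m_{j+1}\|,\label{eq:rho}\\
\|y_t-\bar y_t\|+\|w_t-h_t\|+\|H(z_t)v_t-(I-P(z_t))\nabla_yf(z_t)\|+\|z_{t+1}-z_t\|\le C\rho_t,\label{eq:first}\\
\|z_{t+1}-z_t-\gamma X(z_t)m_{t+1}\|\le C\rho_t^2.\label{eq:second}
\end{gather}
\end{lemma}

Let $\Delta=1+|f(x_0,y_0)-f_*|$, evaluated after line 2. For $0<\eta\le c$, choose
\begin{equation}\label{eq:par}
\sigma=\frac{\eta^{5/2}}{d^4},\qquad0<\gamma\le\frac\eta d,\qquad0<\delta\le\gamma\sigma,\qquad T\ge\frac{\Delta}{\gamma\sigma^2\eta}.
\end{equation}
Put $\omega=d\sigma^2$. Then $\omega\le1$ and $\gamma\omega\le\sigma^2\eta\le\omega$.

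\begin{lemma}\label{lem:mom}
Under Assumptions~\ref{as:pl}--\ref{as:low} and \eqref{eq:par}, for $2\le q\le3$,
\[
\Eb\big(\|h_t\|^2+\|w_t\|^2+\|m_t\|^2+\|m_{t+1}\|^q\big)\le C\omega,\qquad\Eb\rho_t^q\le C\gamma^q\omega .
\]
\end{lemma}

This controls $h$ but not $W$. To control $W$, we use the entropy of a blurred observation of $(h_t,A_t)$, which has only $d+d^2$ coordinates. Let $\xi\in\R^d$ and $\Xi\in\R^{d\times d}$ be independent standard Gaussians, independent of the algorithm. Define
\[
Y_t=(\hat h_t,\hat A_t)=(h_t+s_1\xi,\ A_t+s_2\Xi),\qquad s_1=\eta^3d^{-9/2},\quad s_2=\eta^{3/2}d^{-2}.
\]
For $0<u\le\gamma$, put $\sigma_u=\sigma\sqrt{1-e^{-2u}}$ and
\[
M_{t,u}=e^{-u}m_t-(1-e^{-u})w_t+\sigma_u\zeta_t,\qquad
R_{t,u}=M_{t,u}-\frac{\sigma^2}{\sigma_u}\E[\zeta_t\mid M_{t,u},Y_t].
\]
The vector $M_{t,u}$ interpolates between $m_t$ and $m_{t+1}$. The vector $R_{t,u}$ measures how far its conditional law is from $N(0,\sigma^2I)$. For quantities that depend on $u$, $\Eb$ also averages over $u\in(0,\gamma)$.

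\begin{lemma}\label{lem:diss}
Under Assumptions~\ref{as:pl}--\ref{as:low} and \eqref{eq:par},
\[
\Eb\|R_{t,u}\|^2\le C\sigma^2\eta,\qquad\max_{t\le T}\E f(z_t)-f_*\le C\gamma T\sigma^2\eta .
\]
\end{lemma}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:pl}--\ref{as:low}, Algorithm~\ref{alg:1} with parameters \eqref{eq:par} satisfies
\begin{equation}\label{eq:main}
\Eb\big(\|h_t\|^2+\|W_t\|_F^2\big)\le C\eta .
\end{equation}
If the problem has depth two with constant $\nu$, then $\Eb\cR_t\le C\eta/\nu^2$. In particular, for $\epsilon\in(0,1]$, the choices $\eta=c\nu^2\epsilon$, $\gamma=\eta/d$ and $\delta=\gamma\sigma$ give an output with $\E\cR\le\epsilon$ after
\[
T=O\big(\Delta\,d^9\nu^{-14}\epsilon^{-7}\big)
\]
iterations, in addition to the logarithmic warm-up of line 2.
\end{theorem}

\begin{remark}
The bound \eqref{eq:main} needs no depth assumption, so it can also be used locally. Suppose the depth-two inequality holds only on $\cM\cap\{f\le f_*+D\}$, and take the smallest $T$ allowed by \eqref{eq:par}. Then Lemma~\ref{lem:diss}, the pointwise bounds \eqref{eq:curl} and \eqref{eq:res}, and Markov's inequality give
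\[
\Pr(\cR>\epsilon)\le C\Delta/D+C\eta/(\nu^2\epsilon).
\]
Proposition~\ref{pr:generic} can be applied to this sublevel set when it is compact.
\end{remark}

\subsection{Divergence at Depth Three}
Let $d=3$ and $y=(y^0,\theta,s)\in\R^{10}\times\R\times\R$. Put $\tau=\tanh x_3$. Define $g$ by \eqref{eq:graph}, with $\Lambda x=(x_1,x_2,0,\dots,0)$ and
\begin{equation}\label{eq:Phi}
\Phi=\Big(e(\theta),\ \big[(1\pm\tau^2e_j(\theta))\,e(s\pm x_j)\big]_{j=1,2;\ \pm}\Big)\in\R^{10}.
\end{equation}
The two signs in each block agree, and $\|\Phi\|^2=5+2\tau^4\le7$. For $0<\kappa\le1/4$, let
\begin{equation}\label{eq:fneg}
f(x,y)=\log\cosh x_3+\kappa\sqrt{1+s^2}.
\end{equation}

\begin{theorem}\label{th:neg}
This problem satisfies Assumptions~\ref{as:pl}--\ref{as:low} and has depth three. All its KKT points are global solutions. There are $\kappa,\sigma_0>0$ such that, for all $0<\sigma\le\sigma_0$, $0<\gamma\le\sigma^6$ and $0<\delta\le\gamma\sigma$, and from every initial point, Algorithm~\ref{alg:1} satisfies
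\[
\liminf_{T\to\infty}\frac{\E f(x_T,y_T)}{T}\ge c\kappa\gamma\sigma^4,\qquad
\liminf_{T\to\infty}\Eb\cR_t\ge\frac{\kappa^2}{60}.
\]
\end{theorem}

\begin{remark}
The two theorems apply to the same parameters. Take $\gamma=\sigma^6$ and $\delta=\sigma^7$, with $\sigma$ small. At depth two, polynomially many iterations bring the average residual below $C\nu^{-2}(d^4\sigma)^{2/5}$, which tends to zero with $\sigma$. In the depth-three example its long-run value stays above $\kappa^2/60$, even if the method starts at a global solution. This happens although any two points of $\cM$ are joined by a path along the fields $X_i$, by the Chow--Rashevskii theorem \cite{montgomery}.
\end{remark}

\section{Conclusions}
Under the stated smoothness assumptions, momentum and isotropic noise let a single-loop warm-start method find optimistic KKT points in polynomial time at depth two. At depth three, the same noise can drive the objective to infinity. We do not claim that the exponents in Theorem~\ref{th:main} are optimal. The theorem does not cover anisotropic minibatch noise. The divergent example is constant in some directions, and we do not claim that its behavior is generic.

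\appendix
\section{Detailed Convergence Analysis}
We use two known facts.

\begin{lemma}[\cite{karimi}]\label{lem:eb}
Under Assumptions~\ref{as:pl} and~\ref{as:smooth}, the distance $r=\dist(y,y^*(x))$ satisfies $\mu r\le\|\nabla_yg(x,y)\|$ and $\frac\mu2r^2\le g(x,y)-g^*(x)\le\frac L2r^2$. A gradient step of size $1/L$ multiplies $g-g^*$ by at most $1-\mu/L$.
\end{lemma}

\begin{lemma}[Chain rule for entropy]\label{lem:ent}
Let $V_1,\dots,V_j$ be square-integrable random vectors, let $Z$ be a random vector, and let $\zeta$ be a standard Gaussian independent of them. Let $U_u=\sum_ic_i(u)V_i+c_0(u)\zeta$, where the coefficients are $C^1$ and $c_0>0$. Then $\Ent(U_u\mid Z)$ is locally absolutely continuous in $u$, and almost everywhere
\[
\frac d{du}\Ent(U_u\mid Z)=\frac1{c_0(u)}\E\ip{\E[\zeta\mid U_u,Z]}{\partial_uU_u}.
\]
\end{lemma}
\begin{proof}
Condition on $Z$. The density $p_u$ of $U_u$ solves the continuity equation with velocity $\E[\partial_uU_u\mid U_u]$. Differentiating the Gaussian convolution gives $\nabla\log p_u(U_u)=-\E[\zeta\mid U_u]/c_0(u)$. Both fields are bounded in $L^2(p_u)$, locally uniformly in $u$. The chain rule in Wasserstein space \cite[Sections 10.1.2 and 10.4.3]{ags} says that the derivative of the entropy is minus their $L^2(p_u)$ inner product. Now average over $Z$.
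\end{proof}

\subsection{Geometry and Tracking}
\begin{proof}[Proof of Lemma~\ref{lem:geo}]
(a) At a minimizer, $0\preceq H\preceq LI$. Let $q$ be a unit eigenvector with eigenvalue $a>0$. The PL inequality at $y+tq$ gives $a^2\ge\mu a$ as $t\to0$. Next, for $u\in\R^d$, Lemma~\ref{lem:eb} provides $y(t)\in y^*(x+tu)$ with $y(t)-y=O(t)$. Hence $0=tBu+H(y(t)-y)+O(t^2)$. Applying $P$ gives $PBu=0$.

(b) By (a), $P=\chi_0(H)$ and $H^+=\chi_1(H)$ on $\cM$, for functions $\chi_0,\chi_1\in C_c^\infty(\R)$ that depend only on $\mu,L$. Use these formulas everywhere. By Fourier inversion, $\chi_i(H)=\int\hat\chi_i(t)e^{\mathrm itH}dt$ with $\hat\chi_i$ rapidly decreasing. By Duhamel's formula, the $j$-th derivative of $H\mapsto e^{\mathrm itH}$ on symmetric matrices has norm at most $|t|^j$. The bounds for $P$ and $H^+$ follow, and those for $J,X,h$ follow by the product rule.

(c) For $q\in\ker H(x,\bar y)$, we have $\nabla_yg(x,\bar y+tq)=O(t^2)$. So $y^*(x)$ contains a point $\bar y+tq+O(t^2)$. For either sign of $t$, this point is no closer to $y$ than $\bar y$ is. Thus $\ip{q}{y-\bar y}=0$.

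(d) Fix $z^\circ\in\cM$ and put $Q=I-P(z^\circ)$. By the implicit function theorem, $\{Q\nabla_yg=0\}$ is a $C^3$ manifold near $z^\circ$, and by (a) it has the stated tangent space at $z^\circ$. It contains $\cM$. Conversely, let $(x,y)$ lie in this manifold close to $z^\circ$, and let $\bar y$ be a nearest minimizer. Then $(x,\bar y)$ is close to $z^\circ$, and
\[
QH(x,\bar y)(y-\bar y)=O(\|y-\bar y\|^2).
\]
By (a)--(c), the left side has norm at least $\frac\mu2\|y-\bar y\|$. Hence $y=\bar y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
\emph{The variable $y$.} Put $\Gamma=\sqrt{g-g^*}$. Let $\bar y\in y^*(x)$ be nearest to $y$. Smoothness and the PL inequality at $(x',\bar y)$ give
\[
\Gamma(x',y)^2\le\Gamma(x,y)^2+L\|x'-x\|\|y-\bar y\|+\frac{L^2}{2\mu}\|x'-x\|^2\le\big(\Gamma(x,y)+C\|x'-x\|\big)^2 .
\]
Write $\Gamma_t=\Gamma(x_t,y_t)$ and $l_t=\gamma\|m_{t+1}\|$. Lemma~\ref{lem:eb} and the triangle inequality now give
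\begin{equation}\label{eq:Gamma}
\Gamma_{t+1}\le(1-c)\Gamma_t+Cl_t,\qquad\|z_{t+1}-z_t\|\le C(\Gamma_t+l_t).
\end{equation}

\emph{The variable $v$.} For $z\in\cM$, let $v^*=H^+\nabla_yf$, so that $\|v^*\|\le r_v/2$. Define $\mathcal C(z)=\{v:\|v\|\le r_v,\ (I-P)v=v^*\}$. We claim that
\begin{equation}\label{eq:reg}
\dist(v,\mathcal C(z))\le3\|(I-P)v-v^*\|\qquad\text{whenever }\|v\|\le r_v.
\end{equation}
Let $a$ be the norm on the right, and put $\vartheta=\min\{1,2a/r_v\}$. The point $v^*+(1-\vartheta)Pv$ has norm at most $\vartheta r_v/2+(1-\vartheta)(r_v+a)\le r_v$. So it lies in $\mathcal C(z)$, and its distance to $v$ is at most $a+\vartheta r_v\le3a$.

Let $v'\in\mathcal C(z_t)$ be nearest to $v_t$, and put $b_t=\|v_t-v'\|$. With exact derivatives at $z_t$, the step in line 5 before projection maps $v_t-v'$ to $(I-H^2/L^2)(v_t-v')$. By \eqref{eq:reg}, the squared norm of this vector is at most $(1-\mu^2/(9L^2))b_t^2$. Using finite differences at $(x_t,y_t)$ adds an error $O(\Gamma_t+\delta)$. The projection does not increase the distance to $v'$. Finally, \eqref{eq:reg} and Lemma~\ref{lem:geo}(b) give $\dist(v',\mathcal C(z_{t+1}))\le C\|z_{t+1}-z_t\|$. Therefore
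\[
b_{t+1}\le(1-c)b_t+C(\Gamma_t+\delta+l_t).
\]
For a large enough constant $C'$, the sum $a_t=b_t+C'\Gamma_t$ satisfies $a_{t+1}\le(1-c)a_t+C(\delta+l_t)$. The same recursion with $l_t=0$ shows that line 2 gives $a_0\le C\delta$. Set $\rho_t=a_t+\delta+l_t$. Then \eqref{eq:rho} holds, and \eqref{eq:first} follows from \eqref{eq:Gamma} and $B^\top P=0$.

\emph{The increment of $z$.} Below, $H,B,P,J$ are evaluated at $z_t$. Since $\nabla_yg$ vanishes at $z_t$ and $z_{t+1}$, Taylor's formula gives
\[
(I-P)(\bar y_{t+1}-\bar y_t)=\gamma Jm_{t+1}+O(\rho_t^2).
\]
By Lemma~\ref{lem:geo}(c),
\[
P(\bar y_{t+1}-\bar y_t)=(P-P(z_{t+1}))(\bar y_{t+1}-y_{t+1})-L^{-1}P\nabla_yg(x_t,y_t).
\]
The first term is $O(\rho_t^2)$. So is the second, because $\nabla_yg(x_t,y_t)=H(y_t-\bar y_t)+O(\rho_t^2)$. This proves \eqref{eq:second}.
\end{proof}

Lemmas~\ref{lem:geo} and~\ref{lem:track} imply the following bounds, which we use repeatedly:
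\begin{equation}\label{eq:inc}
\begin{gathered}
f(z_{t+1})-f(z_t)=\gamma\ip{h_t}{m_{t+1}}+O(\rho_t^2),\qquad h_{t+1}-h_t=\gamma A_tm_{t+1}+O(\rho_t^2),\\
\|h_{t+1}-h_t\|\le C\rho_t,\qquad\|A_{t+1}-A_t\|\le C\min\{\rho_t,\ \gamma\|m_{t+1}\|+\rho_t^2\}.
\end{gathered}
\end{equation}
Also $\|w_t\|\le C$. Unrolling line 7 therefore gives
\begin{equation}\label{eq:gauss}
\|m_t-n_t\|\le C\quad\text{for a vector }n_t\sim N(0,\sigma^2I_d).
\end{equation}

\subsection{Convergence Analysis at Depth Two}
\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Put $a=\Eb\|m_{t+1}\|^2$ and $b=\Eb\|h_t\|^2$. Then $\Eb\|m_t\|^2\le a+\omega$. Separating the cases $\|n_t\|\le1$ and $\|n_t\|>1$ in \eqref{eq:gauss} gives $\|m_t\|^q\le C\|m_t\|^2+C\|n_t\|^q$. With \eqref{eq:rho} and Jensen's inequality, this yields
\[
\Eb\|m_{t+1}\|^q\le C(a+\omega),\qquad\Eb\rho_t^q\le C\gamma^q(a+\omega).
\]
It remains to show that $a+b\le C\omega$. Line 7 gives
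\[
\tfrac12\E\|m_{t+1}\|^2-\tfrac12\E\|m_t\|^2\le-\gamma\E\ip{m_t}{m_t+w_t}+\gamma\omega+C\gamma^2\E(\|m_t\|^2+\|w_t\|^2).
\]
Add the increment of $f$ from \eqref{eq:inc}. The terms $\gamma\ip{h_t}{m_t}$ and $-\gamma\ip{m_t}{w_t}$ cancel up to $C\gamma\rho_t\|m_t\|$. Summing over $t$, and keeping the final term $\frac12\E\|m_T\|^2$, gives
\[
a\le\omega+\frac{C\Delta}{\gamma T}+C\gamma(a+b+\omega).
\]
Next,
\[
\E\ip{h_{t+1}}{m_{t+1}}-\E\ip{h_t}{m_t}=-(1-\beta)\E\ip{h_t}{m_t+w_t}+O(\E\rho_t\|m_{t+1}\|).
\]
The left side sums to $O(1)$ by \eqref{eq:gauss}. Using $w_t=h_t+O(\rho_t)$ and Young's inequality, we get $b\le C(a+\omega+1/(\gamma T))$. Since $\Delta/(\gamma T)\le\omega$ and $\gamma\le\eta$ is small, the two bounds imply $a+b\le C\omega$.
\end{proof}

We now abbreviate $M=M_{t,u}$ and $R=R_{t,u}$. Lemma~\ref{lem:mom} gives $\Eb\|M\|^2\le C\omega$. Let $Q$ be a bounded matrix function of $Y_t$, and let $b$ be a square-integrable vector function of $Y_t$. Since $\zeta_t$ is independent of $(Y_t,m_t,w_t)$, the definition of $R$ gives
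\begin{equation}\label{eq:stein}
\E\ip{M}{QM+b}=\sigma^2\E\tr Q+\E\ip{R}{QM+b}.
\end{equation}
The scales $s_1,s_2$ were chosen so that
\begin{equation}\label{eq:scales}
ds_1^2=\sigma^2\eta,\qquad\frac{ds_2\sqrt\omega}{s_1}=\frac{d^{3/2}\sqrt\omega}{s_2}=\eta,\qquad\frac{\sqrt d\,\omega^{3/4}}{s_1}\le1,\qquad ds_2\omega\le\sigma^2\eta,\qquad\omega^{3/2}\le\sigma^2\eta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:diss}]
We use the Lyapunov function
\[
\cF_t=\E f(z_t)+\tfrac12\E\|m_t\|^2-\sigma^2\Ent(Y_t,m_t).
\]
It is finite, because $m_t$ and $Y_t$ have independent Gaussian components and finite second moments. We update $m$ first and $z$ second.

\emph{Step 1: updating $m$.} Let $K(u)=\frac12\E\|M\|^2-\sigma^2\Ent(M\mid Y_t)$. Direct differentiation gives $\partial_uM=-(M+w_t)+\sigma^2\zeta_t/\sigma_u$. By Lemma~\ref{lem:ent},
\[
K'(u)=\E\ip{R}{\partial_uM}=-\E\|R\|^2-\E\ip{R}{w_t}.
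\]
By \eqref{eq:stein}, $\E\ip{R}{\hat h_t}=\E\ip{M}{\hat h_t}=\E\ip{M}{h_t}$. Also $\E\|w_t-\hat h_t\|^2\le C\E\rho_t^2+\sigma^2\eta$. Hence
\begin{equation}\label{eq:K}
K'(u)\le-\tfrac12\E\|R\|^2-\E\ip{M}{h_t}+C\E\rho_t^2+\sigma^2\eta .
\end{equation}
To treat the endpoint $u=0$, apply Lemma~\ref{lem:ent} to the shift by $(1-e^{-u})w_t$:
\[
\Ent(M\mid Y_t)\ge\Ent(e^{-u}m_t+\sigma_u\zeta_t\mid Y_t)-\frac{Cu\sqrt d}{\sigma_u}\ge\Ent(m_t\mid Y_t)-ud-\frac{Cu\sqrt d}{\sigma_u}.
\]
Thus $\limsup_{u\downarrow0}K(u)\le K(0)$, and $K(\gamma)-K(0)$ is at most the integral of the right side of \eqref{eq:K}.

\emph{Step 2: updating $z$.} Write $m=m_{t+1}$ and $Y(r)=(\hat h(r),\hat A(r))=(1-r)Y_t+rY_{t+1}$ for $r\in[0,1]$. Let $\bar\xi,\bar\Xi$ be the conditional expectations of $\xi,\Xi$ given $(Y(r),m)$. After rescaling the two blocks, Lemma~\ref{lem:ent} gives
\[
\frac d{dr}\Ent(Y(r)\mid m)=\frac1{s_1}\E\ip{\bar\xi}{h_{t+1}-h_t}+\frac1{s_2}\E\ip{\bar\Xi}{A_{t+1}-A_t}_F .
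\]
By \eqref{eq:inc},
\[
h_{t+1}-h_t=\gamma\hat A(r)m-\gamma s_2\Xi m+O(\rho_t^2).
\]
The leading term contributes nothing, because $\E\ip{\bar\xi}{\hat A(r)m}=\E\ip{\xi}{\hat A(r)m}=0$. For the other terms, we use $\E\|\bar\xi\|^2\le d$, $\E\|\bar\xi\|^4\le3d^2$, $\E\|\bar\Xi\|_F^2\le d^2$, $\E\|\Xi m\|^2=d\,\E\|m\|^2$, and $\|A_{t+1}-A_t\|_F\le C\sqrt d\rho_t$. H\"older's inequality bounds the absolute value of the derivative by
\[
\frac{\gamma ds_2}{s_1}(\E\|m\|^2)^{1/2}+\frac{Cd^{3/2}}{s_2}(\E\rho_t^2)^{1/2}+\frac{C\sqrt d}{s_1}(\E\rho_t^{8/3})^{3/4}.
\]
By concavity, Lemma~\ref{lem:mom} and \eqref{eq:scales}, the average of this bound over $t$ is at most $C(\gamma\eta+\gamma^2)\le C\gamma\eta$.

\emph{Step 3: summation.} Step 1 leaves $\Ent(Y_t)$ unchanged, and Step 2 leaves $\Ent(m_{t+1})$ unchanged. So the two steps account for the whole change of the joint entropy. The increment of $f$ in \eqref{eq:inc} cancels the integral of $-\E\ip{M}{h_t}$ in \eqref{eq:K}, up to $C\E\rho_t^2+\gamma^2\E\|h_t\|\|m_t+w_t\|$. Since $\gamma\omega\le\sigma^2\eta$, we obtain
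\begin{equation}\label{eq:free}
\cF_{t+1}-\cF_t\le-\frac12\int_0^\gamma\E\|R_{t,u}\|^2du+\varepsilon_t,\qquad\varepsilon_t\ge0,\qquad\sum_{t<T}\varepsilon_t\le C\gamma T\sigma^2\eta .
\end{equation}
For a lower bound, note that $\Ent(Y_t,m_t)\le\Ent(Y_t)+\Ent(m_t)$, with equality at $t=0$. The law of $m_0$ minimizes $\frac12\E\|m\|^2-\sigma^2\Ent(m)$. The vector $Y_0$ is Gaussian, and each coordinate in block $i$ of $Y_t$ has variance at most $s_i^2+C$. Therefore
\[
\cF_t-\cF_0\ge\E f(z_t)-f(z_0)-C\sigma^2d^2\log(2+1/s_1)\ge\E f(z_t)-f_*-C\Delta .
\]
Combining this with \eqref{eq:free} and $\Delta\le\gamma T\sigma^2\eta$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We omit the index $t$ from $h,A,W,w$ where no confusion can arise. Fix a constant $C_0$ with $\|h\|,\|A\|\le C_0$.

\emph{Step 1: removing the blur.} Let $Q(\cdot)$ be a matrix function on $\{\|A\|\le C_0\}$ that is bounded by $C$ and $C$-Lipschitz in operator norm. We claim that
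\begin{align}
\Eb\ip{M}{Q(A)M}&=\sigma^2\Eb\tr Q(A)+\Eb\ip{R}{Q(A)M}+O(\sigma^2\eta),\label{eq:st1}\\
\Eb\ip{M}{Q(A)h}&=\Eb\ip{R}{Q(A)h}+O(\sigma^2\eta).\label{eq:st2}
\end{align}
Let $\tilde A$ be the Frobenius projection of $\hat A_t$ onto $\{\|A\|\le C_0\}$. Then $\|\tilde A-A\|\le s_2\|\Xi\|_F$. Apply \eqref{eq:stein} to $Q(\tilde A)M$ and to $Q(\tilde A)\hat h_t$. Replacing $\hat h_t$ by $h$ costs nothing on the left, since $\xi$ is independent and centered. On the right it costs at most $Cs_1\sqrt d(\Eb\|R\|^2)^{1/2}\le C\sigma^2\eta$. Since $\Xi$ is independent of $(M,h)$ and $\Eb\|R\|^2\le C\omega$, replacing $\tilde A$ by $A$ costs at most $Cds_2\omega\le C\sigma^2\eta$ in each term. This proves the claim.

Taking $Q=W^\top W$ in \eqref{eq:st1} and using Young's inequality gives
\begin{equation}\label{eq:WM}
\Eb\|WM\|^2\le2\sigma^2\Eb\|W\|_F^2+C\sigma^2\eta .
\end{equation}
Next let $\vartheta=\min\{\|\hat h_t\|,C_0\}$. Identity \eqref{eq:stein} with $Q=\vartheta I$ gives $\Eb\vartheta\|M\|^2\le2\omega\Eb\vartheta+C\Eb\|R\|^2$. Since $|\vartheta-\|h\||\le s_1\|\xi\|$ and $s_1\sqrt d\le\sqrt\omega$, we get
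\begin{equation}\label{eq:third}
\Eb\|h\|\|M\|^2\le C\omega^{3/2}+C\sigma^2\eta\le C\sigma^2\eta .
\end{equation}

\emph{Step 2: a test function that detects the curl.} Put $c_1=1/(2C_0)$ and $G=W-c_1W^\top W$. Since $W$ is the skew part of $A$,
\begin{equation}\label{eq:G}
\tr(A^\top G)\ge\tfrac12\|W\|_F^2,\qquad\ip{h}{Gh}=-c_1\|Wh\|^2,\qquad\|Gb\|+\|G^\top b\|\le C\|Wb\|\quad(b\in\R^d).
\end{equation}
Let $\psi_t=\ip{h_t}{G_tm_t}$. By \eqref{eq:inc},
\[
\psi_{t+1}-\psi_t=\ip{h}{G(m_{t+1}-m_t)}+\gamma\ip{Am_{t+1}}{Gm_{t+1}}+O\big(\gamma\|h\|\|m_{t+1}\|^2+\rho_t^2\|m_{t+1}\|\big).
\]
The first term has expectation $-\int_0^\gamma\E\ip{h}{G(M+w)}du$.

Given the past, the means of $m_{t+1}$ and $M$ differ by at most $\gamma\|m_t+w\|$, and their covariances differ by at most $2\gamma\sigma^2I$. So in a bounded quadratic form determined by the past, replacing $m_{t+1}$ by $M$ changes $\Eb$ by $O(\gamma\omega)$. H\"older's inequality and Lemma~\ref{lem:mom} with $q=3$ give $\Eb\rho_t^2\|m_{t+1}\|\le C\gamma^2\omega$. Finally, $|\E\psi_t|\le C$ by \eqref{eq:gauss}. Summing over $t$, dividing by $\gamma T$ and using \eqref{eq:third}, we obtain
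\begin{equation}\label{eq:balance}
\Eb\big[\ip{AM}{GM}-\ip{h}{GM}-\ip{h}{Gw}\big]=O(\sigma^2\eta).
\end{equation}

\emph{Step 3: conclusion.} In \eqref{eq:balance}, apply \eqref{eq:st1} with $Q=A^\top G$ to the first term and \eqref{eq:st2} with $Q=G^\top$ to the second. In the third term, use $w=h+O(\rho_t)$. By \eqref{eq:G} and Lemmas~\ref{lem:mom} and~\ref{lem:diss},
\[
\frac{\sigma^2}2\Eb\|W\|_F^2+c_1\Eb\|Wh\|^2\le C\sigma^2\eta+C\sigma\sqrt\eta\Big[(\Eb\|WM\|^2)^{1/2}+(\Eb\|Wh\|^2)^{1/2}\Big].
\]
Insert \eqref{eq:WM} and apply Young's inequality. This gives $\Eb\|W\|_F^2\le C\eta$, and \eqref{eq:main} follows from Lemma~\ref{lem:mom}.

By \eqref{eq:first},
\begin{equation}\label{eq:res}
\cR_t\le C\big(\|h_t\|^2+\|P(z_t)\nabla_yf(z_t)\|^2+\rho_t^2\big).
\end{equation}
At depth two, \eqref{eq:curl} now yields $\Eb\cR_t\le C\eta/\nu^2$. For $\gamma=\eta/d$, the lower bound on $T$ in \eqref{eq:par} equals $\Delta d^9\eta^{-7}$.
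\end{proof}

\subsection{Divergence Analysis at Depth Three}
\begin{proof}[Proof of Theorem~\ref{th:neg}]
The assumptions hold by Example~\ref{ex:helix} and \eqref{eq:fneg}, with $\mu,L$ independent of $\kappa$. So the constants $c,C$ below do not depend on $\kappa$.

\emph{Step 1: the fields.} Use the coordinates $(x,\theta,s)$ on $\cM$, and write $x'=(x_1,x_2)$ and $e=e(\theta)$. By \eqref{eq:Phi}, along $\cM$,
\[
\|dy\|^2=(2+2\tau^4)d\theta^2+2\,d\theta\ip{e^\perp}{dx'}+(5+2\tau^4)ds^2+8\tau^2ds\ip{e}{dx'}+(\text{terms in $dx$ only}).
\]
Minimizing over $d\theta$ and $ds$ gives $X_3=\partial_{x_3}$ and, for $j=1,2$,
\[
X_j=\partial_{x_j}-ae_j^\perp\partial_\theta-be_j\partial_s,\qquad a=\frac1{2+2\tau^4},\quad b=\frac{4\tau^2}{5+2\tau^4}.
\]
Hence $[X_1,X_2]=a^2\partial_\theta$. Up to bounded multiples of $\partial_\theta$,
\[
[X_j,[X_1,X_2]]=a^2be_j^\perp\partial_s,\qquad[X_3,[X_3,X_j]]=-b''e_j\partial_s,
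\]
where $b''=d^2b/dx_3^2$. We have $a\ge1/4$ and $b''(0)=8/5$, and $b$ is bounded away from zero outside each neighborhood of $x_3=0$. The vectors $\partial_\theta,\partial_s$ form an orthogonal basis of $\ker H$, with lengths in $[1,\sqrt7]$. So the problem has depth three.

Put $\varsigma=s/\sqrt{1+s^2}$. Then
\begin{equation}\label{eq:hneg}
h=(-\kappa\varsigma be,\ \tau),\qquad\|P\nabla_yf\|\ge\kappa|\varsigma|/\sqrt7 .
\end{equation}
Thus the KKT points have $x_3=s=0$, and they are global solutions.

\emph{Step 2: one step of the algorithm.} Define
\[
\cL\psi=\ip{\nabla_z\psi}{Xm}-\ip{m+h}{\nabla_m\psi}+\sigma^2\tr\nabla^2_{mm}\psi .
\]
Suppose the derivatives of $\psi(z,m)$ of orders one to four are bounded by $C(1+\|m\|)^C$, uniformly in $z$. Then
\begin{equation}\label{eq:gen}
\E\psi(z_{t+1},m_{t+1})-\E\psi(z_t,m_t)=\gamma\E\cL\psi(z_t,m_t)+O(\gamma^2).
\end{equation}
Indeed, by \eqref{eq:gauss} and \eqref{eq:rho}, every fixed moment of $m_t$ and of $\rho_t/\gamma$ is bounded uniformly in $t$. A Taylor expansion in $m$ with a fourth-order remainder gives the last two terms of $\cL$. Here the odd Gaussian moments vanish, and $w_t=h_t+O(\rho_t)$. By \eqref{eq:second}, the change of $z$ gives the first term of $\cL$, evaluated at $m_{t+1}$. Replacing $m_{t+1}$ by $m_t$ changes the expectation of that term by $O(\gamma)$. This proves \eqref{eq:gen}.

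All test functions below satisfy the derivative bound. From now on $\gamma\le\sigma^6$, and $o(1)$ refers to $T\to\infty$ with the other parameters fixed.

\emph{Step 3: $\tau$ and $m$ are of order $\sigma$.} Put
\[
S=\tau^2+\|m\|^2,\qquad U=\log\cosh x_3+\tfrac12\|m\|^2+\tfrac14\tau m_3,\qquad\vartheta=\frac U{1+U}.
\]
Since $\log\cosh x_3=-\frac12\log(1-\tau^2)$, we have $U\ge\frac38S$ and $c\min\{S,1\}\le\vartheta\le CS$. Using $b\le|\tau|$ and $\kappa\le1/4$,
\[
\cL U\le-\tfrac34\|m\|^2-\tfrac14\tau^2+\tfrac12|\tau|\|m\|+3\sigma^2\le-\tfrac18S+3\sigma^2 .
\]
Let $\Theta(U)=\int_0^Ur^2(1+r)^{-2}dr$. Then $\Theta'=\vartheta^2$ and $0\le U\Theta''\le2\vartheta^2$. Also $\|\nabla_mU\|^2\le CU$. Hence
\[
\cL\Theta(U)\le\vartheta^2\big(-\tfrac18S+C\sigma^2\big)\le-\tfrac1{16}\vartheta^2S+C\sigma^6 ,
\]
where the last step uses $\vartheta\le CS$. Since $\Theta\ge0$, summing \eqref{eq:gen} gives $\Eb\vartheta^2S\le C\sigma^6+o(1)$. By \eqref{eq:gauss}, $S^3\le C\vartheta^2S+C\|n_t\|^6$ along the iterates. So $N=(S+\sigma^2)^{1/2}$ satisfies
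\begin{equation}\label{eq:N}
\Eb N^j\le C\sigma^j+o(1),\qquad1\le j\le6 .
\end{equation}

\emph{Step 4: a function with positive drift.} Let $m_\parallel=\ip{e}{(m_1,m_2)}$ and $m_\perp=\ip{e^\perp}{(m_1,m_2)}$. Define
\[
Q=4\tau^2+3\tau m_3+m_3^2+2\sigma^2,\qquad V=\tfrac{35}4s-Qm_\parallel+\tfrac12\sigma^2m_\perp^2 .
\]
Note that $Q\ge2\sigma^2$. Step 1 gives
\begin{align*}
\cL s&=-bm_\parallel,&\cL m_\parallel&=-m_\parallel+\kappa\varsigma b-am_\perp^2,\\
\cL Q&=Q-7\tau^2-\tau^2m_3(8\tau+3m_3),&\cL m_\perp^2&=2\sigma^2-2m_\perp^2+2am_\parallel m_\perp^2 .
\end{align*}
The functions $Q$ and $m_\parallel$ depend on different coordinates of $m$, so $\cL(Qm_\parallel)=m_\parallel\cL Q+Q\cL m_\parallel$. Since $\frac{35}4b=7\tau^2+O(\tau^6)$, the cubic terms of $\cL V$ cancel. Using also $a=\frac12+O(\tau^4)$ and $|\tau|\le1$, we obtain
\begin{equation}\label{eq:LV}
\cL V=Q(am_\perp^2-\kappa\varsigma b)-\sigma^2m_\perp^2+\sigma^4+O(N^5)\ge\sigma^4-C\kappa N^4-CN^5 .
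\end{equation}
For small $\kappa$ and $\sigma_0$, the bounds \eqref{eq:gen}, \eqref{eq:N} and \eqref{eq:LV} give
\[
\liminf_{T\to\infty}\frac{\E V(z_T,m_T)}{\gamma T}\ge\frac{\sigma^4}2 .
\]
We have $\E|V-\frac{35}4s|\le C$ at every time, $f\ge\kappa s$, and $\E|f(x_T,y_T)-f(z_T)|\le C$. This proves the first limit.

\emph{Step 5: the residual.} Since $\|\nabla_mV\|\le CN^2$, inequality \eqref{eq:LV} implies
\[
\cL\arctan V\ge\frac{\sigma^4}{1+V^2}-C\kappa N^4-CN^5-C\sigma^2N^4 .
\]
The function $\arctan V$ is bounded. So \eqref{eq:gen} and \eqref{eq:N} give $\Eb(1+V^2)^{-1}\le C(\kappa+\sigma)+o(1)$. On the event $\{|s|\le1,\ N\le1\}$ we have $|V|\le C$. Therefore
\[
\Eb\mathbf 1\{|s|\le1\}\le C(\kappa+\sigma)+o(1)\le\tfrac12+o(1),
\]
after decreasing $\kappa$ and $\sigma_0$ if necessary. When $|s|>1$, \eqref{eq:hneg} gives $\|P\nabla_yf\|^2\ge\kappa^2/14$. By \eqref{eq:first}, $\cR_t\ge\frac12\|P(z_t)\nabla_yf(z_t)\|^2-C\rho_t^2$. Hence $\liminf\Eb\cR_t\ge\kappa^2/56-C\gamma^2$, which is at least $\kappa^2/60$ for small $\sigma_0$.
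\end{proof}

\subsection{Genericity of Depth Two}
\begin{proof}[Proof of Proposition~\ref{pr:generic}]
We may assume $k\ge1$. For small $\pi$, the change of variables is a diffeomorphism that preserves $x$ and equals the identity outside a compact set. It tends to the identity in $C^4$ as $\pi\to0$. So the assumptions hold with constants $\mu/2,2L$.

For any problem satisfying the assumptions, let $J_i$ be the $i$-th column of $J$. Differentiate $J_j=HH^+J_j$ along $X_i$, and pair the result with $q\in\ker H$. This gives
\begin{equation}\label{eq:bracket}
\ip{q}{[X_i,X_j]}=\nabla^3g[q,X_i,H^+J_j]-\nabla^3g[q,X_j,H^+J_i].
\end{equation}

Cover $K$ by finitely many open subsets of $\cM$, each of dimension $d+k$. Choose them so that on each one $\chi=1$ locally, $\ker H$ has a $C^1$ basis, and some fixed $\ell$ columns of $B$ are independent. Fix one such set. For the new problem, collect the values \eqref{eq:bracket}, over the transformed basis and the pairs $i<j$ of these columns, in a $k\times\binom\ell2$ matrix $\Omega(z,\pi)$. It is $C^1$ in $(z,\pi)$.

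We claim that $\Omega$ is a submersion. Let $\Psi$ be the local inverse of $y\mapsto y+\pi(y)$. Vary $\pi$ while fixing its value and first derivative at $y$. This changes $D^2\Psi$ by $D\Psi\,Q$, where $Q$ is an arbitrary symmetric bilinear map. At the point in question, $H,B,J$ of the new problem do not change, since $\nabla_yg=0$. The third derivative $\nabla^3g[\alpha_1,\alpha_2,\alpha_3]$ changes by $\nabla^2g[Q(\alpha_1,\alpha_2),\alpha_3]$ plus its two cyclic permutations, where $Q$ acts on the $y$-components. Since $Hq=0$ and $B+HJ=0$, the value \eqref{eq:bracket} changes by
\[
\ip{Q(q,J_i)}{J_j}-\ip{Q(q,J_j)}{J_i}.
\]
The chosen columns $J_i$ are independent and orthogonal to $\ker H$. Every change of $\Omega$ can therefore be obtained, which proves the claim.

The matrices of rank less than $k$ form finitely many manifolds of codimension at least $\binom\ell2-k+1>d+k$. Their preimages under $\Omega$ have smaller dimension than the space of polynomials $\pi$, so they project to a null set. For every small $\pi$ outside these null sets, the brackets span $\ker H$ on the image of $K$. Compactness then gives $\nu>0$.
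\end{proof}

\section{Related Works}
The closest bilevel analyses are those of Arbel and Mairal \cite{arbel} and Xiao, Lu and Chen \cite{galet}. The former identify $J$ as the derivative of the minimizer selected by gradient flow. The latter measure stationarity by $\|H(\nabla_yf-Hv)\|^2$ in place of the second term of $\cR$, which removes the component $P\nabla_yf$. Theorem~\ref{th:main} controls this component. Vicol et al.\ \cite{vicol} give experimental evidence that warm starts pass information about $f$ to $y$. The methods in \cite{bda,shen,kwon,chen,masiha} use $f$ directly to choose $y$, and they need no condition on brackets.

In single-level learning, noise is known to cause a slow drift along a manifold of minimizers, toward flatter points \cite{blanc,damian,li}. The drift in Theorem~\ref{th:main} is driven by a second objective, which the lower-level update does not see. Lie brackets have been used to count conservation laws of gradient flows \cite{marcotte}. Motion produced by closed loops is classical in sub-Riemannian geometry \cite{montgomery}, and the angle $\theta$ in both examples obeys the bicycle equation \cite{foote}.

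The proof of Lemma~\ref{lem:diss} borrows three ideas: the interpolation of one noisy step \cite{vempala}, the use of time-averaged Fisher information as a stationarity measure \cite{bala}, and a smoothing estimate in the spirit of \cite{diperna}. Entropy decay for sub-Riemannian diffusions is studied in \cite{feng}, relative to an invariant measure. Algorithm~\ref{alg:1} need not have a stationary distribution, as the proof of Theorem~\ref{th:neg} shows. We therefore apply the entropy argument to the observation $(h_t,A_t)$, which is not a Markov process. This choice also keeps $p$ out of the bound.

\end{document}
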